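# Proper and Nearly Proper Agnostic Learning of Low Displacement Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrices of low displacement rank, such as sums of a few products of convolutions, are a standard way to compress linear layers. The usual method for fitting one to a dense $n\times n$ matrix truncates a singular value decomposition, and it can miss the optimal Frobenius error by a factor $\Omega(n)$. We give two polynomial-time algorithms that compete with the best matrix of displacement rank $r$ on every input. The first is *proper*: its output has displacement rank at most $r$ and is optimal up to a factor $\log^{O(1)}n$. The second is optimal up to $1+\epsilon$ and uses displacement rank $O(r\epsilon^{-3}\log^* n+r\epsilon^{-5})$, where $\log^*$ is the iterated logarithm. Both apply to Toeplitz-like and Hankel-like matrices, and to Cauchy-like matrices with polynomially separated real nodes. As a consequence, Toeplitz-like matrices can be learned properly and agnostically, up to a polylogarithmic factor, from $O(r\log^6 n)$ matrix-vector products.

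## 1 Introduction

A matrix $B$ has displacement rank $r$ with respect to operators $X,Y$ if $XB-BY$ has rank $r$ [KKM79]. When $X$ and $Y$ are the cyclic and skew-cyclic shifts, $B$ is a sum of $r$ products of a circulant and a skew-circulant matrix. Such a *Toeplitz-like* matrix has $O(nr)$ parameters and can be applied in $O(nr\log n)$ time. This has made the class a popular replacement for dense weights [SSK15, ZLW+17, TGD+18].

To compress a trained layer, or to learn an unknown operator, one needs to project onto the class. Efficient projection is among the properties sought of structured weight matrices [Rud23]. Liesen and Luce [LL16], who approximate by Cauchy matrices, ask for approximation algorithms for Cauchy-like and other displacement structures. We study this problem for prescribed operators.

> *Given an arbitrary matrix, can we efficiently find a nearly closest matrix of low displacement rank?*

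Let $\mathrm{OPT}$ be the Frobenius distance from $A$ to the matrices of displacement rank at most $r$.

**Theorem 1.1** (Main result, informal version of Theorems 4.4 and 5.3). *For every $A\in\mathbb C^{n\times n}$ and every $r$, each of the following can be computed in polynomial time:*

- *a matrix of displacement rank at most $r$ with error $\log^{O(1)}n\cdot\mathrm{OPT}$;*
- *a matrix of displacement rank $O(r\epsilon^{-3}\log^*n+r\epsilon^{-5})$ with error $(1+\epsilon)\mathrm{OPT}$.*

**Summary of contributions.**

- We show that subspaces fitted separately at every location and scale can be glued into one subspace *of the same dimension* (Theorem 4.2). This gives the proper algorithm.
- We show how to build the generators from coarse to fine scales while reusing their columns. The $\Theta(\log n)$ scales then cost only a factor $\log^*n$ in rank (Theorem 5.3).
- We obtain a proper agnostic learner in the matrix-vector query model (Theorem 6.1).

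**Comparison with previous works.** (1) Truncating the SVD of $XA-AY$ [PRW02] gives a factor $O(n)$ for Toeplitz-like matrices, and this is tight (Appendix A). We know of no better published guarantee in time polynomial in $n$ and $r$. (2) Our problem is a case of weighted low-rank approximation, which is NP-hard in general [GG11]. General algorithms take time exponential in the target rank and the rank of the weights [RSW16], incur additive error [BRW21], or return a matrix that need not have low rank [WY24]. (3) The general learner of [AAC+26] uses $\widetilde O(\sqrt{\log|\mathcal F|})$ queries for a finite family $\mathcal F$. On a net of our class this is $\widetilde O(\sqrt{nr})$ queries and a search over the net. It has a better approximation factor than our proper learner, which uses $\widetilde O(r)$ queries and polynomial time.

## 2 Related Work

**Structured matrix approximation.** Relative-error algorithms are known for hierarchically off-diagonal low-rank (HODLR) matrices [CDH+25] and hierarchically semi-separable matrices [ACD+25]. Fourier-transformed Toeplitz-like matrices are close to these formats [BKW25], but a hierarchical matrix can have full displacement rank. The works [KLM+23, MS24] treat a different problem, namely low-rank approximation of a Toeplitz input.

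**Techniques.** The reduction to Cauchy-like form is classical [GKO95]. Section 4 uses the direct rotation between subspaces [DK70], a Whitney-type partition, and a van Emde Boas-style recursion on scales. Section 5 uses nested bases as in $\mathcal H^2$-matrices [HKS00], the convex relaxation of projectors [OW92], shorted operators [AT75], and balancing [Moo81].

## 3 Preliminary

**Notations.** We write $\circ$ for the entrywise product, $\|\cdot\|_2$ for the spectral norm, and $\sigma_p$ for the $p$-th largest singular value (zero if $p$ exceeds the dimension). The relation $a\lesssim b$ hides an absolute constant. We work in exact arithmetic, with elementary functions, eigendecompositions and SVDs as primitives.

**Definition 3.1** (Displacement rank). Let $X,Y\in\mathbb C^{n\times n}$ be both Hermitian or both unitary. We assume that their eigenvalues $\lambda_i$ and $\mu_j$ satisfy
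$$0<\max_{i,j}|\lambda_i-\mu_j|\le n^{O(1)}\min_{i,j}|\lambda_i-\mu_j|.$$
Put $\nabla(B)=XB-BY$. For $1\le r\le n$, let $\mathrm{OPT}=\min\{\|A-B\|_F:\operatorname{rank}\nabla(B)\le r\}$.

Let $Z_{1}$ and $Z_{-1}$ be the cyclic and skew-cyclic shifts. Toeplitz-like matrices use $(Z_1,Z_{-1})$ and Hankel-like matrices use $(Z_1,Z_{-1}^\top)$. In both cases $2/n\le|\lambda_i-\mu_j|\le2$.

**Lemma 3.2** (Reduction to the line). *One can compute an integer $2\le T=O(\log n)$, nodes $x_i,y_j\in[0,2^T)$ with $|x_i-y_j|\ge2$, and a linear bijection $B\mapsto L$ such that $\operatorname{rank}L=\operatorname{rank}\nabla(B)$ and*
$$\|B\|_F^2=\|L\|_w^2:=\sum_{i,j}\frac{|L_{ij}|^2}{|x_i-y_j|^2}.$$

*Proof.* Let $F,F'$ be unitary eigenvector matrices of $X,Y$. Then $(F^*\nabla(B)F')_{ij}=(\lambda_i-\mu_j)(F^*BF')_{ij}$. In the Hermitian case, take this matrix as $L$, shift the nodes, and scale the nodes and $L$ by a common factor.

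In the unitary case, pick $\omega$ on the unit circle at distance at least $1/n$ from all eigenvalues. The Cayley map $\lambda\mapsto\mathrm i(\omega+\lambda)/(\omega-\lambda)$ gives real nodes with
$$\lambda_i-\mu_j=(x_i-y_j)(\omega-\lambda_i)(\omega-\mu_j)/(2\mathrm i\omega).\tag{1}$$
Divide row $i$ by $|\omega-\lambda_i|/2$ and column $j$ by $|\omega-\mu_j|$, and proceed as before. The ratio of the largest to the smallest distance grows by at most $4n^2$. ∎

From now on, $M$ is the image of $A$ and has rows $m_i$. We fix an optimal $L^\star$ of rank at most $r$ and put $N=M-L^\star$, so that $\|N\|_w=\mathrm{OPT}$.

## 4 Approximation without Increasing the Rank

Section 4.1 states the gluing theorem, Section 4.2 gives its algorithm, and Section 4.3 applies it.

### 4.1 Key Concepts

A point $z=(x,s)$ stands for a location $x\in\mathbb R$ and a scale $s\ge0$.

**Definition 4.1** (Potentials and local norms). Let $g(z,z')=(s+s'+|x-x'|)^{-2}$. A *potential* is a finite nonnegative combination of functions $g(\cdot,z')$, evaluated at points of positive scale. For $v\in\mathbb C^n$, put
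$$\|v\|_z^2=\sum_j|v_j|^2g(z,(y_j,0)).$$
Let $d_z(m,V)$ be the distance from a vector $m$ to a subspace $V$ in this norm.

The function $z\mapsto\|v\|_z^2$ is itself a potential. Let $\mathcal Z$ be the set of points $(p2^l,2^l)$ with integers $p,l$ such that $0\le l\le T$ and $|p2^l|\le2^{T+1}$.

**Theorem 4.2** (Gluing). *Given $r$-dimensional subspaces $V_z\subseteq\mathbb C^n$ for $z\in\mathcal Z$, one can compute in polynomial time an $r$-dimensional subspace $V$ with the following property. If a vector $m$ and a potential $\Psi$ satisfy $d_z(m,V_z)^2\le\Psi(z)$ for all $z\in\mathcal Z$, then*
$$d_{(x,1)}(m,V)^2\le T^{O(1)}\,\Psi(x,1)\qquad\text{for all }|x|\le2^T.$$

### 4.2 Algorithms and Their Properties

Let $0<\tau\le\sigma$. Split a closed interval $\Omega$ into closed *tiles* of length $\sigma$. For $x\in\Omega$, let $\delta(x)$ be the distance to the nearest tile endpoint, and put
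$$\rho(x)=\tau+\delta(x)^2/\sigma,\qquad \hat z(x)=(x,\rho(x)).$$
The next lemma combines a subspace that works above the curve $\hat z$ with subspaces that work below it.

**Lemma 4.3** (Patching). *Given $r$-dimensional subspaces $V$ and $V_I$, one for each tile $I$, a procedure* Patch *computes an $r$-dimensional subspace $V^+$ in time $\mathrm{poly}(n,|\Omega|/\tau)$ with the following property. Suppose that $m$ and a potential $\Psi$ satisfy*
$$d_{\hat z(x)}(m,V)^2,\ d_{\hat z(x)}(m,V_I)^2\le\Psi(\hat z(x))\qquad\text{for all tiles }I\text{ and all }x\in I.$$
*Then for every $z=(x,s)$ with $x\in I$ and $s>0$:*

1. *if $s\ge\rho(x)$, then $d_z(m,V^+)^2\lesssim d_z(m,V)^2+\Psi(z)$;*
2. *if $s<\rho(x)$ and $s+\delta(x)\ge\tau/4$, then $d_z(m,V^+)^2\lesssim d_z(m,V_I)^2+\Psi(z)$.*

Each patch loses a constant factor, so patching one scale at a time would lose $n^{O(1)}$. We instead halve the range of scales.

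**Algorithm 1.** Glue$(c,a,b)$, for integers $c$ and $0\le a<b\le T$.

1. If $b=a+1$, return $V_z$ for a point $z=(c',2^b)\in\mathcal Z$ with $c'$ nearest to $c$.
2. Put $h=\lfloor(a+b)/2\rfloor$, $\sigma=2^h$ and $V=\mathrm{Glue}(c,h,b)$. For each tile $I$ below, with midpoint $c_I$, put $V_I=\mathrm{Glue}(c_I,a,h)$.
3. Patch $V$ on $\Omega=[c-2^b-\sigma/2,\ c+2^b+\sigma/2]$ with $\tau=\sigma$, obtaining $V_1$.
4. Patch $V_1$ on $\Omega=[c-2^b,\ c+2^b]$ with $\tau=2^a$, and return the result.

Step 3 works away from the tile endpoints. Step 4 uses tiles shifted by $\sigma/2$ to repair those places.

### 4.3 Main Theoretical Result

Put $z_i=(x_i,1)$. For each $z\in\mathcal Z$, choose an $r$-dimensional $V_z$ minimizing
$$\sum_i g(z_i,z)\,d_z(m_i,V_z)^2.\tag{2}$$
This takes one SVD of a diagonally scaled copy of $M$. Compute $V=\mathrm{Glue}(0,0,T)$. Output the matrix $L$ with rows in $V$ that minimizes $\|M-L\|_w$, which is a least squares problem.

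**Theorem 4.4** (Proper approximation). *This deterministic polynomial-time algorithm yields $B$ with $\operatorname{rank}\nabla(B)\le r$ and $\|A-B\|_F\le O(\log^Cn)\cdot\mathrm{OPT}$, where $C$ is an absolute constant. For real $A$ and $(X,Y)=(Z_1,Z_{-1})$, the same guarantee can be obtained with both $B$ and the competitors in $\mathrm{OPT}$ real.*

The proofs for this section are in Appendix B.

## 5 Approximation within $1+\epsilon$

### 5.1 Key Concepts

Fix $\epsilon\in(0,1)$ and $b=\lceil\log_2(1/\epsilon)\rceil$. A *cell* of level $l$, for $1-b\le l\le T$, is a dyadic interval $[p2^l,(p+1)2^l)\subseteq[0,2^T)$. We identify a cell with the rows, or the columns, whose nodes it contains. The intervals $3u$ and $5u$ are the concentric dilations of a cell $u$.

Let $\mathcal N_l$ be the $0/1$ mask of pairs $(i,j)$ in equal or adjacent cells of level $l$. Then $\mathcal N_0=0$, and $\mathcal N_T$ is all ones. The bands $\mathcal B_l=\mathcal N_l-\mathcal N_{l-1}$, for $1\le l\le T$, partition the entries. On $\mathcal B_l$ we have $2^{l-1}<|x_i-y_j|<2^{l+1}$.

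**Definition 5.1** (Nested family). A nested family of dimension $d$ assigns to each cell $u$ a space $\mathcal U_u$ of vectors supported on $u$. We require $\dim\mathcal U_u\le d$, and $\mathcal U_u\subseteq\mathcal U_{u'}\oplus\mathcal U_{u''}$ for the children $u',u''$ of $u$.

Given one family for rows and one for columns, let $P_u$ and $Q_u$ be the orthogonal projectors. Let $P^{(l)}$ and $Q^{(l)}$ be their sums over the cells of level $l-b$. Put $M_l=P^{(l)}MQ^{(l)}$.

**Lemma 5.2.** *In time $\mathrm{poly}(n,1/\epsilon)$ one can compute nested families of dimension $O(r/\epsilon^2)$ such that*
$$\Big\|M-\sum_{l=1}^T\mathcal B_l\circ M_l\Big\|_w^2\le(1+O(\epsilon))\mathrm{OPT}^2,\qquad\sum_{l=1}^T4^{-l}\|\mathcal N_l\circ(M-M_l)\|_F^2\lesssim\mathrm{OPT}^2.$$

### 5.2 Algorithm and Main Theoretical Result

Put $\Delta_l=\mathcal N_l\circ(M_l-M_{l+1})$. Summation by parts gives, for $1\le l\le T$,
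$$M_T+\sum_{l'=l}^{T-1}\Delta_{l'}=\sum_{l'>l}\mathcal B_{l'}\circ M_{l'}+\mathcal N_l\circ M_l.\tag{3}$$
For $l=1$ this is the approximation of Lemma 5.2. We insert its terms into one pair of generators.

Let $k=O(r/\epsilon^3)$ be $2^b$ times the larger of $r$ and the dimension in Lemma 5.2. Let $R=4k\lceil C(\log^*n+\epsilon^{-2})\rceil$ for a large constant $C$.

**Algorithm 2.**

1. Write $M_T=GH^*$ using a thin SVD, and pad $G$ and $H$ with zeros to $R$ columns.
2. For $l=T-1,\dots,1$, and for each cell $u$ of level $l$ in turn:
   - Let $\Delta_u$ be $\Delta_l$ with the rows outside $u$ set to zero. Skip $u$ if $\Delta_u=0$.
   - From a thin SVD $\Delta_u=U\Sigma V^*$, put $G_u=U\Sigma^{1/2}$ and $H_u=V\Sigma^{1/2}$.
   - Choose $\Xi,\Xi'$ with $\Xi^*\Xi'=I$ by Lemma C.3, and draw a fresh uniform sign $\phi_u$.
   - Update $G\leftarrow G+\phi_uG_u\Xi^*$ and $H\leftarrow H+\phi_uH_u\Xi'^*$.
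3. Output $L=GH^*$.

**Theorem 5.3** (Nearly proper approximation). *Algorithm 2 runs in time $\mathrm{poly}(n,1/\epsilon)$ and yields $B$ with*
$$\operatorname{rank}\nabla(B)=O(r\epsilon^{-3}\log^*n+r\epsilon^{-5}),\qquad\mathbb E\|A-B\|_F^2\le(1+O(\epsilon))\mathrm{OPT}^2.$$

*Proof sketch.* Each update adds $\Delta_u$ and a cross term of mean zero. The cross term is controlled by the $(R/2)$-th singular value of a locally weighted copy of $GH^*$. To bound these singular values, we divide the coarser levels into $O(\log^*n)$ groups and discard $O(k)$ directions for each group. Appendix C has the full proof. ∎

By Markov's inequality, the best of $O(\epsilon^{-1}\log(1/p))$ runs has error $(1+O(\epsilon))\mathrm{OPT}$ with probability $1-p$. If $A,X,Y$ are real, taking the real part of $B$ at most doubles the displacement rank and does not increase the error.

## 6 Learning from Matrix-Vector Products

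**Theorem 6.1.** *Let $(X,Y)=(Z_1,Z_{-1})$ and let $n$ be a power of two. Using $O(r\log^6n)$ products with $A$ and $A^*$ and polynomial time, one can compute each of the following with probability at least $0.9$:*

- *a matrix of displacement rank at most $r$ with error $\log^{O(1)}n\cdot\mathrm{OPT}$;*
- *a matrix of displacement rank $O(r\log^*n)$ with error $O(\mathrm{OPT})$.*

The proof is in Appendix D.

## 7 Conclusion

Projection onto low displacement rank can be approximated in polynomial time with no assumption on the input. A polylogarithmic factor requires no extra rank, and a factor $1+\epsilon$ requires only an iterated-logarithmic increase.

# Appendix

**Roadmap.** Appendix A discusses the SVD baseline and the limitations of our results. Appendices B, C and D prove the results of Sections 4, 5 and 6.

## A Further Discussion

**SVD truncation.** For Toeplitz-like matrices, $(2/n)\|B\|_F\le\|\nabla(B)\|_F\le2\|B\|_F$. Truncating $\nabla(A)$ therefore loses a factor of at most $n$. For tightness, take $r=1$ and let $F^*\nabla(A)F'$ have two nonzero entries, in different rows and columns. Put a $2$ where $|\lambda_i-\mu_j|\ge1$ and a $1$ where $|\lambda_i-\mu_j|=\Theta(1/n)$. Truncation keeps the first and has error $\Theta(n)$. Keeping the second has error at most $2$.

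**Limitation.** We have not optimized the exponent in Theorem 4.4 or the running times, and we do not analyze rounding errors. We leave open whether a constant factor is possible at rank $r$, and whether the factor $\log^*n$ can be removed. The operators are given. Learning them as well, as in [LL16, TGD+18], is a separate problem.

## B Technical Details for Proper Approximation

### B.1 Properties of Potentials

Call $(x,s)$ and $(x',s')$ *comparable* if $s/s'$, $s'/s$ and $|x-x'|/s$ are all $O(1)$. Potentials change by at most a constant factor between comparable points, and they are non-increasing in the scale. The same therefore holds for $\|\cdot\|_z$ and $d_z$.

Call a family of points $z_J=(t_J,s_J)$ *sparse* if $\sum_Js_J^2\,g(z_J,(x,0))\lesssim1$ for all $x\in\mathbb R$. For example, points of scale $s$ spaced $s$ apart form a sparse family.

**Fact B.1.** *For a sparse family, $\sum_Js_J^2\,g(z,z_J)g(z_J,z')\lesssim g(z,z')$. Hence every potential satisfies $\sum_Js_J^2\,g(z,z_J)\Psi(z_J)\lesssim\Psi(z)$.*

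*Proof.* The function $g^{-1/2}$ obeys the triangle inequality. So $g(z,z_J)g(z_J,z')\le4g(z,z')\big(g(z,z_J)+g(z_J,z')\big)$. Multiply by $s_J^2$ and sum. ∎

In the setting of Lemma 4.3, the function $\rho$ is $1$-Lipschitz and at most $5\sigma/4$. Bisect each tile once, and keep bisecting until each piece $J$ has $|J|\le\min_J\rho$. We call these pieces *segments*. The stopping rule and the two bounds on $\rho$ give
$$|J|\le\rho(y)\le4|J|\qquad(y\in J).$$
Let $t_J$ be the left endpoint of $J$, and put $z_J=\hat z(t_J)$. We write $\|\cdot\|_J$ and $d_J$ for the norm and distance at $z_J$. Every $\hat z(y)$ with $y\in J$ is comparable to $z_J$.

**Lemma B.2.** *The family $(z_J)$ is sparse.*

*Proof.* It suffices to consider $x\in\Omega$, since moving $x$ to the nearest point of $\Omega$ increases every term. The sum is then $\lesssim\int_\Omega\rho(y)(\rho(y)+|x-y|)^{-2}dy$. With $t=|x-y|$, we have
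$$\rho(y)+t\ge\max(\rho(x),t),\qquad\rho(y)\le2\rho(x)+2\min(\sigma,t^2/\sigma).$$
So the integrand is at most $2\rho(x)/\max(\rho(x),t)^2+2\min(\sigma/t^2,1/\sigma)$. The integral of this over $y\in\mathbb R$ is $16$. ∎

### B.2 Transport between Subspaces

We need a path of invertible maps that barely moves the vectors its endpoint barely moves.

**Lemma B.3.** *Let $\Gamma$ act on a finite-dimensional complex inner product space, with $\|\Gamma\|_2,\|\Gamma^{-1}\|_2\le C_0=O(1)$. There is an entire function $\Gamma(\theta)=I+\sum_{p\ge1}\theta^pC_p$ such that $\Gamma(1)=\Gamma$, $\|\Gamma(\theta)^{\pm1}\|_2\lesssim1$ on $[0,1]$, and*
$$\|C_pv\|\lesssim2^{-p}\|(\Gamma-I)v\|\qquad\text{for all }v.$$

*Proof.* Put $\Delta=\Gamma-I$. Let $P$ project onto the right singular vectors of $\Delta$ with singular value above $1/(4C_0)$. Then $\|Pv\|\le4C_0\|\Delta v\|$.

The map $\Gamma_1=I+\Delta P=\Gamma-\Delta(I-P)$ has least singular value at least $3/(4C_0)$. Define
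$$E=\Gamma_1^{-1}\Delta(I-P),\qquad E'=(I-P)\Delta P,\qquad D=I+P\Delta P.$$
Then $\|E\|_2\le1/3$, $E'^2=0$, $\Gamma_1=D(I+E')$ and $\Gamma=\Gamma_1(I+E)$.

The map $D=\Gamma_1(I-E')$ and its inverse have bounded norm. It preserves the range of $P$ and is the identity on $\ker P$. Its polar decomposition can therefore be written $D=e^{\Lambda_1}e^{\Lambda_2}$ with $\Lambda_i=P\Lambda_iP$ of bounded norm. Put
$$\Gamma(\theta)=e^{\theta\Lambda_1}e^{\theta\Lambda_2}(I+\theta E')(I+\theta E).$$
Each factor has a bounded inverse on $[0,1]$. For $|\theta|\le2$, each factor $S$ is bounded and satisfies $\|(S-I)v\|\lesssim\|\Delta v\|$. This property passes to products because $SS'-I=S(S'-I)+(S-I)$. Cauchy's estimate on $|\theta|=2$ bounds $C_pv$. ∎

**Lemma B.4** (Transport). *For each tile $I$ there are linear bijections $U_y:V\to V_I$, for $y\in I$, with the following properties on each segment $J\subseteq I$.*

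1. *For $y\in J$, the maps $U_y^{\pm1}$ have norm $O(1)$ with respect to $\|\cdot\|_J$.*
2. *For each $v\in V$ there is a nonnegative vector $\alpha=\alpha(J,v)$ with $\|\alpha\|_J\lesssim d_J(v,V_I)$ such that, for all $j$ and all $y,y'\in J$,*
$$|(U_yv-v)_j|\le\alpha_j,\qquad|(U_yv-U_{y'}v)_j|\le\alpha_j|y-y'|/|J|.$$

*Proof.* At a segment endpoint $t$, use the inner product at $\hat z(t)$. Take principal vectors: orthonormal bases $(e_p)$ of $V$ and $(e_p')$ of $V_I$ with $\langle e_p,e'_q\rangle=0$ for $p\ne q$ and $\langle e_p,e'_p\rangle=c_p\in[0,1]$. Put $U_te_p=e'_p$. This is an isometry. For $v=\sum_p\xi_pe_p$,
$$\|U_tv-v\|^2=\sum_p2(1-c_p)|\xi_p|^2\le2\sum_p(1-c_p^2)|\xi_p|^2=2d_{\hat z(t)}(v,V_I)^2.$$

On $J=[t,t']$, the map $\Gamma=U_t^{-1}U_{t'}$ and its inverse have norm $O(1)$ by comparability. Also
$$\|(\Gamma-I)v\|_J=\|U_{t'}v-U_tv\|_J\lesssim d_J(v,V_I).$$
Apply Lemma B.3 and put $U_y=U_t\,\Gamma((y-t)/|J|)$. Both claims hold with $\alpha=|U_tv-v|+\sum_{p\ge1}p\,|U_tC_pv|$, where absolute values are entrywise. ∎

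### B.3 Proof of Lemma 4.3

Define a linear map $\mathcal S:V\to\mathbb C^n$ as follows. If $y_j$ is interior to a tile, put $(\mathcal Sv)_j=(U_{y_j}v)_j$. Otherwise put $(\mathcal Sv)_j=v_j$. Patch returns any $r$-dimensional $V^+\supseteq\mathcal SV$. There are $O(|\Omega|/\tau)$ segments, which gives the running time.

**Proof of Part 1.** We show that for every $v\in V$ and every $z=(x,s)$ with $x\in\Omega$ and $s\ge\rho(x)$,
$$\|m-\mathcal Sv\|_z^2\lesssim\Phi(z),\qquad\text{where }\Phi(z):=\|m-v\|_z^2+\Psi(z).\tag{4}$$
The function $\Phi$ is a potential, and $d_J(v,V_I)^2\le2\Phi(z_J)$ whenever $J\subseteq I$. Lemma B.4 gives
$$\sum_{j:\,y_j\in J}|(\mathcal Sv-v)_j|^2\lesssim|J|^2\|\alpha\|_J^2\lesssim|J|^2\Phi(z_J).$$
For $y\in J$ we have $|J|\le\rho(y)\le s+|x-y|$, and hence $g(z,(y,0))\lesssim g(z,z_J)$. By Lemma B.2 and Fact B.1,
$$\|\mathcal Sv-v\|_z^2\lesssim\sum_J|J|^2g(z,z_J)\Phi(z_J)\lesssim\Phi(z).$$
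This proves (4). Taking $v$ nearest to $m$ at $z$ proves Part 1.

**Proof of Part 2.** Put $\hat z=\hat z(x)$ and $\eta=d_z(m,V_I)^2+\Psi(z)$. Let $v'\in V_I$ be nearest to $m$ at $z$, and let $v_0\in V$ be nearest to $m$ at $\hat z$. Set $v=U_x^{-1}v'$.

Since $s<\rho(x)$, monotonicity bounds both $\|m-v'\|_{\hat z}^2$ and $\|m-v_0\|^2_{\hat z}$ by $\eta$. By Lemma B.4,
$$\|v-v_0\|_{\hat z}\lesssim\|v'-U_xv_0\|_{\hat z}\lesssim\|v'-v_0\|_{\hat z}+d_{\hat z}(v_0,V_I)\lesssim\sqrt\eta.$$
Consequently $\|m-v\|_{\hat z}^2\lesssim\eta$ and $d_{\hat z}(v,V_I)^2\lesssim\eta$.

Call $j$ *near* if $y_j$ is interior to $I$ and $|y_j-x|\le\rho(x)/2$. The part of $I$ within $\rho(x)/2$ of $x$ meets $O(1)$ segments, and their points $z_J$ are comparable to $\hat z$. Let $\bar\alpha$ be the sum of their vectors $\alpha(J,v)$. For near $j$,
$$|(\mathcal Sv-v')_j|=|(U_{y_j}v-U_xv)_j|\lesssim\bar\alpha_j|y_j-x|/\rho(x).$$
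The factor $|y_j-x|$ cancels the large weight at $z$. So the near coordinates contribute
$$\lesssim\rho(x)^{-2}\sum_{j\text{ near}}\bar\alpha_j^2\lesssim\|\bar\alpha\|_{\hat z}^2\lesssim\eta$$
to $\|\mathcal Sv-v'\|_z^2$. Their contribution to $\|m-\mathcal Sv\|_z^2$ is therefore $O(\eta)$.

Every other $j$ has $|y_j-x|>\rho(x)/2$ or $|y_j-x|\ge\delta(x)$. Since $\rho(x)\le\tau+\delta(x)/2\le5(s+\delta(x))$, both cases give $s+|y_j-x|\ge\rho(x)/5$. The weight of such a coordinate at $z$ is thus at most a constant times its weight at $\hat z$. By (4), these coordinates contribute $\lesssim\|m-\mathcal Sv\|_{\hat z}^2\lesssim\eta$. ∎

### B.4 Proof of Theorem 4.2

**Correctness.** Fix $m$ and $\Psi$. Call a subspace $W$ *$\gamma$-good* at $z$ if $d_z(m,W)^2\le\gamma\Psi(z)$. We show that Glue$(c,a,b)$ is good on the box
$$\mathcal Q(c,a,b)=\{(x,s):|x-c|\le2^b,\ 2^a\le s\le2^b\}.$$
If $b=a+1$, it is $O(1)$-good there by comparability. Now suppose that all recursive calls are $\gamma$-good on their boxes. Let $\delta_1$ and $\delta_2$ be the functions $\delta$ in Steps 3 and 4.

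In Step 3 we have $\sigma\le\rho\le5\sigma/4$. So each $\hat z(x)$ with $x\in I$ is comparable to a point of $\mathcal Q(c,h,b)$ and to a point of $\mathcal Q(c_I,a,h)$. Lemma 4.3 applies with the potential $O(\gamma)\Psi$. Within $\mathcal Q(c,a,b)$, the subspace $V$ is $\gamma$-good above the curve, and $V_I$ is $O(\gamma)$-good below it over $I$. Hence $V_1$ is $O(\gamma)$-good at every $(x,s)\in\mathcal Q(c,a,b)$ with $s+\delta_1(x)\ge\sigma/4$.

In Step 4 we have $\delta_1=\sigma/2-\delta_2$ and $2^a\le\rho\le\sigma$. Moreover,
$$\rho+\delta_1\ge\delta_2^2/\sigma-\delta_2+\sigma/2\ge\sigma/4.$$
So within $\mathcal Q(c,a,b)$, the subspace $V_1$ is $O(\gamma)$-good on and above the curve. Each $V_I$ is $\gamma$-good on and below it over $I$. Every point of the box has $s\ge\tau$, so the two parts of Lemma 4.3 cover the box. The output is $O(\gamma)$-good on all of it.

The recursion has depth $\lceil\log_2T\rceil$. Thus Glue$(0,0,T)$ is $T^{O(1)}$-good on $\mathcal Q(0,0,T)$.

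**Running time.** All centers are integers. A center moves by at most $2^b$, and only in a call where $b$ decreases. Hence $|c|\le2^{T+1}$, and there are $O(T^22^T)=\mathrm{poly}(n)$ distinct calls. ∎

### B.5 Proof of Theorem 4.4

Write $s_z$ for the scale of $z$. For each row, define the potential
$$\Psi_i=4\sum_{z\in\mathcal Z}s_z^2\,d_z(m_i,V_z)^2\,g(\cdot,z).$$
Since $g(z,z)=1/(4s_z^2)$, the pair $(m_i,\Psi_i)$ satisfies the hypothesis of Theorem 4.2. Also $g(z_i,(y_j,0))$ is within a factor $9/4$ of $|x_i-y_j|^{-2}$. Therefore
$$\begin{aligned}\|M-L\|_w^2&\le T^{O(1)}\sum_{z\in\mathcal Z}s_z^2\sum_ig(z_i,z)\,d_z(m_i,V_z)^2\\&\le T^{O(1)}\sum_{i,j}|N_{ij}|^2\sum_{z\in\mathcal Z}s_z^2\,g(z_i,z)\,g(z,(y_j,0))\\&\le T^{O(1)}\|N\|_w^2.\end{aligned}$$
The first step is Theorem 4.2. The second compares $V_z$ in (2) with a subspace containing the rows of $L^\star$. The third applies Fact B.1 at each of the $T+1$ scales.

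**The real Toeplitz-like case.** In Lemma 3.2, take $\omega=1$ and scale the nodes into $[-2^T,2^T]$ without shifting. To allow this, replace the eigenvalue $\lambda=1$ by $e^{\mathrm i\pi/(2n)}$ in the weights, which changes them by constant factors. Choose conjugate eigenvectors for conjugate eigenvalues $\mu_j,\mu_{j'}$. Then $y_{j'}=-y_j$, and complex conjugation of a row of $\nabla(B)$ becomes the map $(\mathcal Cv)_j=\overline{v_{j'}}$. It satisfies $\|\mathcal Cv\|_{(x,s)}=\|v\|_{(-x,s)}$.

Add to (2) the mirrored rows $\mathcal Cm_i$ at the nodes $-x_i$. A real competitor has a $\mathcal C$-invariant row space, so its cost only doubles. We can now make all choices in mirrored pairs:

- $V_{(-x,s)}=\mathcal CV_{(x,s)}$;
- $\mathrm{Glue}(-c,a,b)=\mathcal C\,\mathrm{Glue}(c,a,b)$;
- $U_{-y}=\mathcal CU_y\mathcal C$ in calls with $c=0$.

The only choices paired with themselves are the solutions of (2) at $x=0$, the principal vectors at the midpoint of a tile centered at $0$, and the padding of $\mathcal SV$. By induction their data are $\mathcal C$-invariant, so we make them in the real space of $\mathcal C$-fixed vectors. Then $\mathcal S$ commutes with $\mathcal C$ in every call with $c=0$, and the final $V$ is invariant.

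The rows of $\nabla(B)$ thus lie in an $r$-dimensional space closed under conjugation. So do the rows of $\nabla(\operatorname{Re}B)$. Finally, $\|A-\operatorname{Re}B\|_F\le\|A-B\|_F$. ∎

## C Technical Details for Approximation within $1+\epsilon$

### C.1 Computing Nested Families

Call Hermitian matrices $\Theta_u$, each acting on the coordinates in its cell, *$d$-feasible* if
$$0\preceq\Theta_u\preceq I,\qquad\operatorname{tr}(I-\Theta_u)\le d,\qquad\Theta_u\succeq\Theta_{u'}\oplus\Theta_{u''}$$
for every cell $u$ and its children $u',u''$. For a nested family of dimension $d$, the matrices $I-P_u$ are $d$-feasible.

**Lemma C.1** (Rounding). *From a $d$-feasible $\Theta$ one can compute a nested family of dimension at most $d(1+1/\epsilon)$ with $I-P_u\preceq(1+\epsilon)\Theta_u$ for all $u$.*

*Proof.* We work from the bottom up. By the trace bound, $Z=(1+\epsilon)\Theta_u-I$ has at most $d(1+1/\epsilon)$ negative eigenvalues. Let $S=\mathcal U_{u'}\oplus\mathcal U_{u''}$, or the whole space if $u$ is at the bottom level, and let $P_S$ project onto $S$. By induction, $Z+P_S\succeq0$.

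For $\xi\in S$, define
$$q(\xi)=\min_{\xi'\perp S}(\xi+\xi')^*Z(\xi+\xi').$$
This is the Schur complement form of the positive semidefinite matrix $Z+P_S$, minus $\|\xi\|^2$. So $q(\xi)\ge-\|\xi\|^2$, and a minimizer $\xi'$ can be chosen linear in $\xi$.

Let $\mathcal U_u\subseteq S$ be the negative eigenspace of $q$. The injective map $\xi\mapsto\xi+\xi'$ sends it to a space on which $Z$ is negative definite. This bounds its dimension. Finally, $q(\xi)+\|P_u\xi\|^2\ge0$ on $S$, which gives $Z+P_u\succeq0$. ∎

Let $c_{uv}\ge0$ be weights on pairs of cells. Write $E_{uv}$ for the corresponding block of a matrix $E$, and put $\|E\|_c^2=\sum c_{uv}\|E_{uv}\|_F^2$.

**Lemma C.2.** *Two semidefinite programs yield nested families of dimension $O(r/\epsilon^2)$ with*
$$\sum c_{uv}\|M_{uv}-P_uM_{uv}Q_v\|_F^2\le(1+\epsilon)^2\|N\|_c^2.$$

*Proof.* Put $\Phi(\Theta;E)=\sum c_{uv}\operatorname{tr}(E_{uv}^*\Theta_uE_{uv})$. Let $f(d)$ be the minimum of $\Phi(\Theta;M)$ over $d$-feasible $\Theta$. The function $f$ is convex and nonnegative.

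Let $\mathcal U_u^\star$ be the column space of $L^\star$ restricted to the rows in $u$. These spaces form a nested family of dimension $r$, so $f(r)\le\|N\|_c^2$. For $d=r\lceil1/\epsilon\rceil$, convexity gives $f(d)-f(d+r)\le\epsilon\|N\|_c^2$.

Let $\Theta$ attain $f(d)$. Define its shorted version $\Theta'$ by
$$\xi^*\Theta'_u\xi=\min_{a\in\mathcal U_u^\star}(\xi-a)^*\Theta_u(\xi-a).$$
The difference $\Theta_u-\Theta_u'$ lies between $0$ and $I$ and has rank at most $r$. Nestedness of $\mathcal U^\star$ gives $\Theta'_u\succeq\Theta'_{u'}\oplus\Theta'_{u''}$. Thus $\Theta'$ is $(d+r)$-feasible. Since $\Phi(\Theta';M)=\Phi(\Theta';N)\le\Phi(\Theta;N)$, we obtain
$$\Phi(\Theta;M)\le\Phi(\Theta;N)+\epsilon\|N\|_c^2.\tag{5}$$
Round $\Theta$ by Lemma C.1 to get the projectors $P_u$.

Next put $M'_{uv}=(I-\Theta_u)^{1/2}M_{uv}$. Solve the column version of the program for these blocks with $d=r$, and round it to get the projectors $Q_v$. Comparison with the row spaces of $L^\star$ gives
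$$\sum c_{uv}\|M'_{uv}(I-Q_v)\|_F^2\le(1+\epsilon)\big(\|N\|_c^2-\Phi(\Theta;N)\big).\tag{6}$$
On each block, with subscripts omitted,
$$\begin{aligned}\|M-PMQ\|_F^2&=\|M'(I-Q)\|_F^2+\|\Theta^{1/2}M(I-Q)\|_F^2+\|(I-P)MQ\|_F^2\\&\le\|M'(I-Q)\|_F^2+(1+\epsilon)\|\Theta^{1/2}M\|_F^2.\end{aligned}$$
Sum with weights $c_{uv}$ and apply (5) and (6). ∎

*Proof of Lemma 5.2.* Apply Lemma C.2 twice.

First, give each block of level $l-b$ inside $\mathcal B_l$ the largest value of $|x_i-y_j|^{-2}$ on that block. These values vary by a factor of at most $(1+4\epsilon)^2$ on a block. Hence $\|\cdot\|_w\le\|\cdot\|_c\le(1+4\epsilon)\|\cdot\|_w$, which gives the first bound.

Second, give weight $4^{-l}$ to each block of level $l-b$ inside $\mathcal N_l$. Pairs in $\mathcal N_l$ have $|x_i-y_j|<2^{l+1}$, so a geometric sum gives
$$\|N\|_c^2=\sum_l4^{-l}\|\mathcal N_l\circ N\|_F^2\lesssim\mathrm{OPT}^2.\tag{7}$$
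This gives the second bound. Now add the two row families cell by cell, and likewise the column families. The sums are nested, and no block error increases.

**Accuracy of the programs.** Feasible solutions within $\epsilon\,\mathrm{OPT}^2$ of optimal suffice. To obtain such a tolerance, subtract from $M$ its rank-$r$ truncated SVD before running Section 5, and add it back to the output. The proofs use only the rank of $L^\star$ and the identity $\|N\|_w=\mathrm{OPT}$, so this merely replaces $r$ by $2r$. Now $\|M\|_F\le2^T\mathrm{OPT}$, and the tolerance $\epsilon4^{-T}\|M\|_F^2$ is enough. Taking $\Theta_u=\big(1-\frac{T-l+1}{2n(T+b)}\big)I$ at level $l$ gives a feasible point with inverse-polynomial slack. The ellipsoid method therefore runs in polynomial time. ∎

### C.2 One Insertion

Call $E$ *$l$-adapted* if $E=P^{(l)}EQ^{(l)}$. By nestedness, such an $E$ is also $l'$-adapted for $l'\le l$. Its restriction to the rows, or the columns, of a cell of level $l$ has rank at most $k$. The masks $\mathcal N_l$ and $\mathcal B_l$ are constant on blocks of level $l-b$, so they preserve $l$-adaptedness.

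In particular, for $u$ of level $l$, the matrix $\Delta_u$ is $l$-adapted, has rank $k'\le k$, and is supported on $u\times3u$. It follows inductively that, while level $l$ is processed,
$$P^{(l)}G=G,\qquad Q^{(l)}H=H.\tag{8}$$

For a cell $u$ of length $s=2^l$ and center $c$, define
$$D_u=\operatorname{diag}\Big(\frac{\sqrt s}{s+|x_i-c|}\Big),\qquad D'_u=\operatorname{diag}\Big(\frac{\sqrt s}{s+|y_j-c|}\Big),\qquad K_u(E)=D_uED'_u.$$
The points $(c,s)$ of one level are sparse. This and Fact B.1 give
$$\sum_{u\text{ of level }l}\|K_u(E)\|_F^2\lesssim\min\big(\|E\|_w^2,\ 4^{-l}\|E\|_F^2\big).\tag{9}$$
Let $L_u$ be the value of $GH^*$ just before $u$ is processed. Put
$$\delta_u=\|\Delta_u\|_F/s,\qquad\tau_u=\sigma_{R/2}(K_u(L_u))+\delta_u/\sqrt R.$$

**Lemma C.3** (Choice of directions). *If $\Delta_u\ne0$, one can compute $\Xi,\Xi'\in\mathbb C^{R\times k'}$ with $\Xi^*\Xi'=I$ such that $H\Xi$ and $G\Xi'$ vanish on $5u$, and*
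$$\|D_u'H\Xi\|_2^2\le\tau_u,\qquad\|D_uG\Xi'\|_2^2\le\tau_u.$$

*Proof.* Append the rows of $\eta I_R$ to $D_uG$ and to $D'_uH$. This gives matrices $\hat G,\hat H$ of full column rank. Choose $\eta>0$ so that $\eta(\|D_uG\|_2+\|D'_uH\|_2)+\eta^2\le\delta_u/\sqrt R$. By Weyl's inequality, $\sigma_{R/2}(\hat G\hat H^*)\le\tau_u$.

Take a thin SVD $\hat G\hat H^*=U\Sigma V^*$. There is an invertible $S$ with $\hat GS=U\Sigma^{1/2}$ and $\hat HS^{-*}=V\Sigma^{1/2}$. Consider the vectors $e\in\mathbb C^R$ whose first $R/2$ coordinates are zero and for which $GSe$ and $HS^{-*}e$ vanish on $5u$. By (8), they form a space of dimension at least $R/2-10k\ge k'$. Let $O$ have $k'$ orthonormal columns in this space, and take $\Xi=S^{-*}O$ and $\Xi'=SO$. Both squared norms are at most $\|\Sigma^{1/2}O\|_2^2\le\tau_u$. ∎

The update for $u$ changes $GH^*$ by $\Delta_u+\phi_u\Lambda_u$, where
$$\Lambda_u=G_u(H\Xi)^*+(G\Xi')H_u^*.$$
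We put $\Lambda_u=0$ for skipped cells. The matrix $\Lambda_u$ is $l$-adapted, and it is determined before $\phi_u$ is drawn.

In each of its two terms, one index lies in $3u$ and the other lies outside $5u$. If $t$ is the outside node, then $|x_i-y_j|\gtrsim s+|t-c|$. Also $\|G_u\|_F^2=\|H_u\|_F^2\le\sqrt k\,s\,\delta_u$. Hence
$$\|\Lambda_u\|_w^2\lesssim s^{-1}\big(\|G_u\|_F^2\|D'_uH\Xi\|_2^2+\|H_u\|_F^2\|D_uG\Xi'\|_2^2\big)\lesssim\sqrt k\,\delta_u\tau_u.\tag{10}$$

### C.3 Bounding the Local Singular Values

Let $\Gamma_l=\sum\phi_u\Lambda_u$ over the cells of level $l$, with $\Gamma_T=0$. Put
$$\beta_l^2=4^{-l}\big(\|\mathcal N_l\circ(M-M_l)\|_F^2+\|\mathcal N_l\circ N\|_F^2\big),\qquad\nu_l^2=\mathbb E\|\Gamma_l\|_w^2.$$
Let $\beta^2=\sum_l\beta_l^2$ and $\nu^2=\sum_l\nu_l^2$. Lemma 5.2 and (7) give $\beta\lesssim\mathrm{OPT}$. The definition of $\Delta_l$ gives $\sum_u\delta_u^2\lesssim\beta^2$. Here and below, $\sum_u$ runs over the cells of levels $1,\dots,T-1$.

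The terms $\phi_u\Lambda_u$ are martingale differences. They are therefore orthogonal in expectation in every fixed weighted Frobenius norm. In particular, $\nu^2=\sum_u\mathbb E\|\Lambda_u\|_w^2$.

**Lemma C.4.** $\sum_u\mathbb E\,\sigma_{R/2}(K_u(L_u))^2\lesssim(\beta^2+\nu^2)/R$.

*Proof.* Put $W_l=\mathcal B_l\circ(M_l-L^\star)+\Gamma_l$. The bands are disjoint and the $\Gamma_l$ are orthogonal in expectation. So every set $S$ of levels satisfies
$$\mathbb E\Big\|\sum_{l\in S}W_l\Big\|_w^2\lesssim\sum_{l\in S}(\beta_l^2+\nu_l^2).\tag{11}$$
For $u$ of level $l$, identity (3) gives
$$L_u=L^\star+\sum_{l'>l}W_{l'}+C_u.$$
Here $C_u$ has two parts. The first is supported on $\mathcal N_l$. It equals $M_l-L^\star$ on the rows already processed at this level, and $M_{l+1}-L^\star$ on the others. The second is the partial sum of $\Gamma_l$ before $u$.

**The current level.** The first part is bounded entrywise by $\mathcal N_l\circ(|M_l-L^\star|+|M_{l+1}-L^\star|)$. By orthogonality, the image of the second part under $K_u$ has expected squared norm at most $\mathbb E\|K_u(\Gamma_l)\|_F^2$. By (9), level $l$ contributes $\lesssim\beta_l^2+\beta_{l+1}^2+\nu_l^2$ to the following sum, so
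$$\sum_u\mathbb E\|K_u(C_u)\|_F^2\lesssim\beta^2+\nu^2.\tag{12}$$

**The coarser levels.** Define $t_0=1$ and $t_{q+1}=t_q+\lceil2^{t_q/2}\rceil$. Only $O(\log^*n)$ of these numbers are at most $T$. For $l+t_q\le T$, put
$$W_{l,q}=\sum_{l':\ t_q\le l'-l<t_{q+1}}W_{l'},$$
and let $\hat u$ be the ancestor of $u$ at level $l+t_q$.

For the analysis, enlarge the two nested families by the restricted column and row spaces of $L^\star$. Then $W_{l,q}$ is $(l+t_q)$-adapted, with $2k$ in place of $k$. Let $W^\circ_{u,q}$ be $W_{l,q}$ with all rows and columns in $3\hat u$ set to zero. This changes the matrix by rank at most $12k$.

For nodes outside $3\hat u$, the entries of $D_u$ and $D'_u$ are $O(2^{-t_q/2})$ times those of $D_{\hat u}$ and $D'_{\hat u}$. Hence
$$\|K_u(W^\circ_{u,q})\|_F^2\lesssim4^{-t_q}\|K_{\hat u}(W_{l,q})\|_F^2.$$
Each $\hat u$ has $2^{t_q}$ descendants at level $l$. By (9), the sum over all $u$ of level $l$ is $\lesssim2^{-t_q}\|W_{l,q}\|_w^2$. For fixed $q$, each level $l'$ occurs in $W_{l,q}$ for at most $\lceil2^{t_q/2}\rceil$ values of $l$. So (11) gives
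$$\sum_u\mathbb E\|K_u(W^\circ_{u,q})\|_F^2\lesssim2^{-t_q/2}(\beta^2+\nu^2).\tag{13}$$

**Combining the parts.** Put $E_u=K_u(C_u+\sum_qW^\circ_{u,q})$. Since $\sum_q2^{-t_q/4}\lesssim1$, Minkowski's inequality with (12) and (13) gives $\sum_u\mathbb E\|E_u\|_F^2\lesssim\beta^2+\nu^2$. The matrix $K_u(L_u)-E_u$ has rank at most $r+O(k\log^*n)\le R/4$. Therefore
$$\sigma_{R/2}(K_u(L_u))^2\le\sigma_{R/4}(E_u)^2\le4\|E_u\|_F^2/R.\qquad∎$$

### C.4 Proof of Theorem 5.3

**Correctness.** By (10), the Cauchy–Schwarz inequality and Lemma C.4,
$$\nu^2\lesssim\sqrt k\Big(\sum_u\delta_u^2\Big)^{1/2}\Big(\sum_u\mathbb E\tau_u^2\Big)^{1/2}\lesssim\sqrt{k/R}\;\beta(\beta+\nu).$$
The probability space is finite, so $\nu<\infty$. Our choice of $R$ makes the bound read $\nu^2\le\frac\epsilon2\beta(\beta+\nu)$. This forces $\nu\le\beta$, and hence $\nu^2\le\epsilon\beta^2$.

By (3), the output is $L=\sum_l\mathcal B_l\circ M_l+\sum_l\Gamma_l$. The first sum is deterministic and the second has mean zero. Lemma 5.2 now gives
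$$\mathbb E\|M-L\|_w^2=\Big\|M-\sum_l\mathcal B_l\circ M_l\Big\|_w^2+\nu^2\le(1+O(\epsilon))\mathrm{OPT}^2.$$
The rank is at most $R$, plus $r$ for the truncated SVD subtracted in Appendix C.1. Lemma 3.2 transfers both bounds to $B$.

**Running time.** After Lemma 5.2, the algorithm performs at most $2^T$ insertions. Each uses $O(1)$ factorizations of matrices of size $\mathrm{poly}(n,1/\epsilon)$. ∎

## D Proof of Theorem 6.1

A matrix is HODLR$(k)$ if its size is at most $k$, or if its two off-diagonal half-blocks have rank at most $k$ and its two diagonal half-blocks are HODLR$(k)$. We use two published results about a real matrix accessed through products with itself and its transpose. Each algorithm runs in polynomial time and succeeds with probability $0.99$.

- With $O(k)$ products one can find a matrix of rank $O(k)$ whose Frobenius error is within a constant factor of the best rank-$k$ error ([HMT11, Theorem 10.5] and Markov's inequality).
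- With $O(k\log^4n)$ products one can find a HODLR$(k)$ matrix whose Frobenius error is within a factor $2$ of the best such matrix ([CDH+25, Theorem 1.1]).

For complex matrices we treat the real and imaginary parts separately, which changes ranks and query counts by constant factors.

Apply the first result to $\nabla(A)$, and invert $\nabla$. This gives $B_0$ of displacement rank $O(r)$ with $\|A-B_0\|_F\lesssim n\,\mathrm{OPT}$. Let $B^\star$ be optimal, sort the eigenvectors by their nodes, and put $E=F^*(B^\star-B_0)F'$. Then $\|E\|_F\lesssim n\,\mathrm{OPT}$. By (1), $E$ is the entrywise product of a matrix of rank $O(r)$ with the matrix $(1/(x_i-y_j))_{ij}$.

The nodes interlace. So in each off-diagonal HODLR block, all row nodes lie on one side of all column nodes. Say they lie to the left, and let $c$ be the largest row node. Divide the columns into the $O(T)$ groups $y-c\in[2^l,2^{l+1})$. On such a group, with $y_0=c+3\cdot2^{l-1}$,
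$$\frac1{y-x}=\sum_{p\ge0}\frac{(y_0-y)^p}{(y_0-x)^{p+1}},\qquad\Big|\frac{y_0-y}{y_0-x}\Big|\le\frac13.$$
Keeping $O(\log n)$ terms of this standard multipole expansion gives entrywise relative error at most $1/n$. Hence $E$ is within $O(\mathrm{OPT})$ of a HODLR$(O(r\log^2n))$ matrix. The same then holds for $F^*(A-B_0)F'$.

Apply the second result to this last matrix. With $O(r\log^6n)$ products we obtain an explicit $\hat A$ with $\|A-\hat A\|_F\lesssim\mathrm{OPT}$. The optimum for $\hat A$ is also $O(\mathrm{OPT})$. Now apply Theorem 4.4 to $\hat A$, or apply Theorem 5.3 with $\epsilon=1/2$ and Markov's inequality. The triangle inequality gives the two claimed error bounds. ∎
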